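# LQR with One Positive Input: Finite Switching and Explicit Solvability Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete-time infinite-horizon linear quadratic regulator (LQR) with a single input, whose only constraint is to be non-negative. We ask when the optimal inputs switch on and off finitely many times, and when the optimal feedback is conewise linear with finitely many cones. We prove that no algorithm answers either question. This holds when the plant is a delay line of any fixed, sufficiently large order, the input weight is 1, and the state weight is a rational matrix arbitrarily close to the identity. Whether some finite horizon gives the exact optimal cost is also undecidable. Moreover, for one fixed problem of this kind, no algorithm compares the optimal cost at a rational state with a rational number. The proofs rest on a realization theorem: up to sampling and exponential rescaling, the solutions of any continuous conewise linear system are outputs of optimal solutions of such an LQR problem, and after a bounded transient every optimal solution is of this type. The results concern exact solvability and do not obstruct numerical approximation.

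**Index terms.** Linear quadratic regulator, positive inputs, conewise linear systems, explicit model predictive control, undecidability.

## I. Introduction

Constrained LQR is well understood when the origin lies in the interior of the constraint set. For a stable plant with polyhedral input constraints, the constraints are eventually inactive and the problem reduces to a finite quadratic program [4], [5]. On compact sets, the optimal feedback is piecewise affine with finitely many pieces [6]. These results do not cover the constraint $u\ge 0$, which arises whenever an actuator can add but not remove. LQR with positive inputs has been studied at least since [2], and optimality conditions in continuous time are given in [3], but no comparable explicit solution is available.

This difficulty is the starting point of Daafouz, Lohéac, Morărescu and Postoyan [1]. They model insulin infusion as an LQR problem with one positive input, and replace the unknown optimal policy by a clipped linear feedback. The closed loop is a conewise linear system (CLS), whose stability they obtain by bounding its number of switches; see [7] for related questions in continuous time. Their work raises two questions about the optimal policy itself. When do optimal inputs switch finitely many times? When is the optimal closed loop a CLS, so that it can be written down and analyzed by such tools?

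We show that neither property has a computable characterization. The plant is a delay line, and the state weight $Q$ is as close to the identity as desired.

- Every continuous CLS is reproduced exactly, up to sampling and exponential rescaling, by the optimal solutions of such a problem (Theorem 1).
- For every sufficiently large fixed order, no algorithm decides from a rational $Q$ whether all optimal inputs switch finitely often, whether the number of switches is bounded, whether the optimal feedback is conewise linear, or whether a finite horizon is exact (Theorem 2).
- For one fixed problem, finite switching and exact evaluation of the optimal cost and feedback at a given rational state are undecidable (Theorem 3).

The order is very large and the state matrix is nilpotent. We make no claim about invertible or low-order plants, such as the insulin model of [1].

The closest negative results concern stability. It is NP-hard for systems with two linear modes on half-spaces [8], undecidable for saturated linear systems [9], and undecidable for linear model predictive control [10]. In our setting the optimal closed loop is always exponentially stable, and it is defined by a strongly convex infinite-horizon problem with one sign constraint per step. Inverse optimality results [11], [12] realize given maps by parametric convex programs, with constraints or costs tailored to the map. Here only a small perturbation of $Q=\mathbf I$ is available. To our knowledge, no undecidability result was known for LQR with positive inputs.

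There are two obstacles. First, optimality conditions couple past and future symmetrically, so later inputs disturb earlier ones. Weak symmetric couplings are known to approximate feedforward networks [15]. We obtain an exact simulation by combining this idea with the usual quadratic merit function of complementarity theory [17]. Second, a whole network must be carried by one input. This is done in [16] with time-varying gains. Our gains are constant, so we place the network on a set with distinct differences (a Sidon set) and prove that every optimal input synchronizes with it. The use of Hooper's theorem [13] for properties of all solutions follows [9], and our encoding of tapes follows [14].

Section II formulates the problem, and Section III proves the realization theorem. Section IV shows how the optimal cost detects an event along a solution of the CLS. Section V applies this to undecidability, and Section VI concludes. The encoding of Turing machines is given in the appendix.

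**Notations.** $\mathbb N$ is the set of non-negative integers. For a vector $y$, the operations $|y|$, $y_+=\max\{y,0\}$ and $y_-=(-y)_+$ act componentwise, while $|y|_1$ and $|y|_\infty$ are the usual norms. The spectral norm is $\|\cdot\|$, the identity matrix is $\mathbf I$, and $\mathbf 1$ is the vector of ones. A map is *conewise linear* if it is continuous and is linear on each of finitely many polyhedral cones covering its domain. The $k$-th iterate of $F$ is $F^k$.

## II. Motivation and problem formulation

### A. LQR with a positive input

Consider

$$x_{t+1}=Ax_t+Bu_t,\qquad u_t\ge 0,\qquad J(x,\mathbf u)=\sum_{t=0}^\infty\big(x_t^\top Qx_t+u_t^2\big),\tag{1}$$

where $x_0=x\in\mathbb R^n$, $u_t$ is scalar, $A$ is Schur and $Q$ is positive definite. This is the problem of [1, Section II-A] with $R=1$ and $S=0$.

The cost is finite exactly when $\mathbf u\in\ell^2$, and it is continuous and strongly convex there. It therefore has a unique minimizer $\mathbf u^\star(x)$. We write $V^\star(x)$ for the optimal cost, $\phi^\star(t,x)$ for the optimal state and $g^\star(x)=u_0^\star(x)$ for the optimal feedback. By Bellman's principle, $u_t^\star(x)=g^\star(\phi^\star(t,x))$. The optimal cost when the sum is restricted to $t<N$ is denoted $V_N(x)$.

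### B. Delay lines

From now on the plant is the delay line of order $n$,

$$x_t=(u_{t-1},\dots,u_{t-n})^\top .\tag{2}$$

Thus $A$ is the shift matrix and $(A,B)$ is controllable. The initial state is identified with $u_{-1},\dots,u_{-n}$, which may have any sign.

Let $L<n$ and $\delta\in(0,1/2]$, and let $(T_j)_{j\in\mathbb Z}$ satisfy

$$T_0=1,\quad T_{-j}=T_j,\quad T_j=0\ \text{ for } |j|>L,\quad (n+1)\sum_{j\ne0}|T_j|\le\delta .\tag{3}$$

For $x=(x^1,\dots,x^n)$, define the symmetric matrix $Q$ by

$$x^\top Qx=x^\top x+2(n+1)\sum_{j=1}^L T_j\,x^1x^{j+1}.\tag{4}$$

Then $\|Q-\mathbf I\|\le\delta$. Set $b_t(x)=\sum_{s<0}T_{t-s}u_s$, which vanishes for $t\ge L$.

**Lemma 1.** *The input $\mathbf u^\star(x)$ is the only bounded solution of*

$$u_t=\Big(-\sum_{j\ne0}T_ju_{t+j}\Big)_+,\qquad t\in\mathbb N.\tag{5}$$

*If a non-negative $\mathbf u\in\ell^2$ satisfies (5) at every $t$ with $u_t>0$, then*

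$$J(x,\mathbf u)=J(x,0)+(n+1)\sum_{t=0}^{L-1}b_t(x)u_t.\tag{6}$$

*Proof.* Collecting the terms of (1) gives

$$J(x,\mathbf u)=J(x,0)+(n+1)\Big(\sum_{s,t\ge0}T_{t-s}u_su_t+2\sum_{t\ge0}b_t(x)u_t\Big).\tag{7}$$

The derivative with respect to $u_t$ is $2(n+1)\mu_t$, where $\mu_t=\sum_jT_ju_{t+j}$. The optimality conditions $u_t\ge0$, $\mu_t\ge0$, $u_t\mu_t=0$ are equivalent to (5). By (3), the right-hand side of (5) is a contraction of $\ell^\infty$, which gives uniqueness. Finally, the bracket in (7) equals $\sum_t u_t\mu_t+\sum_t b_t(x)u_t$, which gives (6). ∎

By (5), $u_t^\star(x)\le\frac12|x|_\infty$ for all $t\in\mathbb N$. The optimal state is therefore halved every $n$ steps. Iterating (5) also approximates the optimal input at a geometric rate.

### C. Problem statement

**Definition 1.** A *switch* of an input $\mathbf u$ is a time $t\in\mathbb N$ at which exactly one of $u_t$ and $u_{t+1}$ is zero.

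For a clipped linear feedback, these are the transitions between the two cones of [1], up to the convention on their common boundary. We consider the following properties of problem (1).

- **(P1)** Every optimal input has finitely many switches.
- **(P2)** The number of switches of $\mathbf u^\star(x)$ is bounded independently of $x$.
- **(P3)** The feedback $g^\star$ is conewise linear.
- **(P4)** $V_N=V^\star$ for some $N\in\mathbb N$.

The question is whether they can be tested from the data. We first determine how complicated optimal solutions can be.

## III. CLS generated by optimal inputs

**Theorem 1.** *Let $F:\mathbb R^d\to\mathbb R^d$ be conewise linear and let $\delta\in(0,1/2]$. There are positive integers $n,\Pi,\bar t$, a number $\rho\in(0,1)$, a matrix $C\in\mathbb R^{d\times n}$ and a weight $Q$ with $\|Q-\mathbf I\|\le\delta$ such that, for problem (1)–(2), the identity*

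$$C\phi^\star(t_0+k\Pi,x)=\rho^kF^k(y),\qquad k\in\mathbb N,\tag{8}$$

*holds in the following two senses.*

1. *For every $y\in\mathbb R^d$, it holds with $t_0=0$ and some $x\in\mathbb R^n$.*
2. *For every $x\in\mathbb R^n$, it holds with some $t_0\le\bar t$ and some $y\in\mathbb R^d$.*

*In both items the choice can be made so that $\mathbf u^\star(x)$ has finitely many switches if and only if $F^k(y)=0$ for some $k$.*

The proof occupies the rest of this section.

### A. Construction of the weight

*Layers.* A *layer map* is a map $\Phi(y)=Uy+W|y|$ with $U_{ij}W_{ij}=0$ for all $i,j$. Linear maps are layer maps, and so are maps that replace some coordinates by their absolute values. Each component of $F$ is a maximum of minima of its linear pieces [18], and $2\max\{a,b\}=a+b+|a-b|$. Hence

$$F=\Phi_{\nu-1}\circ\dots\circ\Phi_0,\qquad \Phi_k(y)=U_ky+W_k|y|,$$

for some layer maps $\Phi_k$. If $F$ is given by an expression in linear operations, max and min, then $\nu$ and the matrix sizes depend only on the form of that expression, and not on its coefficients. By inserting identity maps, we arrange that $\nu\ge6$ and that $\Phi_0,\Phi_1,\Phi_2$ are the identity. All data are extended $\nu$-periodically to $k\in\mathbb Z$.

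*Nodes.* Layer $k$ consists of two *rails* for each coordinate of the argument of $\Phi_k$, one *guard*, and possibly one *probe*. Probes are needed only in Section IV. A *profile* $w$ is a bounded non-negative function on the nodes. Its values on the rails of layer $k$ form two vectors $p_k$ and $q_k$.

Let $\varepsilon>0$ be small, put $\lambda=\varepsilon^3$, and define

$$a_{k+1}=\lambda\big(U_k(p_k-q_k)+W_k(p_k+q_k)\big).\tag{9}$$

*Couplings.* We define a periodic symmetric matrix $M$, indexed by the nodes, with unit diagonal. Between rails, $M$ is the matrix of the formal quadratic form

$$\mathcal H(w)=\sum_{k,i}\omega_{k,i}\Big[(p_{k,i}-q_{k,i}-a_{k,i})^2+2p_{k,i}q_{k,i}\Big].\tag{10}$$

The periodic weights $\omega_{k,i}$ solve

$$\omega_{k,i}+\lambda^2\sum_j\omega_{k+1,j}\big((U_k)_{ji}^2+(W_k)_{ji}^2\big)=1 .$$

For small $\lambda$, this finite linear system has a unique solution, which is positive. Since $(U_k)_{ji}(W_k)_{ji}=0$, the coefficients of $p_{k,i}^2$ and $q_{k,i}^2$ in (10) both equal 1. The terms $\pm2\omega_{k,i}p_{k,i}q_{k,i}$ cancel, so all off-diagonal coefficients are $O(\lambda)$.

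The other non-zero off-diagonal entries of $M$ are:

- $\varepsilon$ between the guard of layer $k$ and every node of layer $k-1$;
- $-\varepsilon^2$ between the guard of layer $k$ and every node of layer $k+1$ other than its guard;
- $\pm\lambda$ between a probe and each rail of the preceding layer.

In particular, only nodes in the same layer or in adjacent layers are coupled.

*Positions.* Number the nodes of layers $0,\dots,\nu-1$ from 1 to $\bar n$, and extend the numbering periodically. Put

$$H=4^{\bar n+1},\qquad \Pi=\nu H,\qquad L=8H.$$

We identify the node with number $i$ in layer $k$ with the integer $kH+4^i$. Let $\mathcal S\subset\mathbb Z$ be the set of nodes and let $\mathcal D=\mathcal S-\mathcal S$. The nodes with number $i$ form one residue class $s_i$ modulo $\Pi$. Reducing modulo $H$ and looking at the lowest non-zero term shows that, for integers $c_i$,

$$\sum_ic_is_i\equiv0\pmod\Pi\ \text{ and all } |c_i|\le3\quad\Longrightarrow\quad\text{all } c_i=0.\tag{11}$$

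By (11), a difference $s-s'$ of nodes that is not a multiple of $\Pi$ determines $(s,s')$ up to a common shift by a multiple of $\Pi$. If $s-s'$ is a non-zero multiple of $\Pi$, then $M(s,s')=0$. We may therefore define

$$T_j=\begin{cases}M(s,s')&\text{if } j=s-s'\text{ with } s,s'\in\mathcal S,\\ \varepsilon&\text{if } j\notin\mathcal D\text{ and } |j|\le L,\\ 0&\text{otherwise.}\end{cases}$$

Negative coefficients occur only for $|j|<2H$, and their total size $\beta=\sum_j(T_j)_-$ is $O(\varepsilon^2)$.

Fix any $n>L$. Take $\varepsilon$ small enough that (3) holds and $\beta<\varepsilon$, and define $Q$ by (4). Finitely many further smallness conditions on $\varepsilon$ appear below. Their constants are explicit in $n$ and the layer matrices. For rational layer maps, a suitable rational $\varepsilon$, and hence a rational $Q$, can thus be computed.

### B. Synchronization

A *frame* is a set $\theta+\mathcal S$ or $\theta-\mathcal S$ with $\theta\in\mathbb Z$. Two integers are *compatible* if their difference lies in $\mathcal D$.

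**Lemma 2.** *Three pairwise compatible integers that are distinct modulo $\Pi$ lie in a unique frame. This frame is the set of integers compatible with all three.*

*Proof.* Work modulo $\Pi$. Suppose that $s_i-s_j$ and $s_k-s_l$ are non-zero, distinct and compatible. By (11), the corresponding vector $(e_i-e_j)-(e_k-e_l)$ of $\mathbb Z^{\bar n}$ is a difference of two distinct basis vectors. Hence exactly one of $i=k$ and $j=l$ holds.

After a translation and possibly a change of sign, the three integers are therefore $0$, $s_i-s_j$ and $s_k-s_j$, with $i,j,k$ distinct. Let $s_a-s_b$ be another residue compatible with all three. If $b\ne j$, the preceding observation gives both $a=i$ and $a=k$, which is impossible. The compatible integers are thus exactly those of $\mathcal S-s_j$. Any frame containing the three integers is contained in this set and has the same number of residues, so it equals it. ∎

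**Lemma 3.** *For every $x$, the times $t\ge2L$ with $u_t^\star(x)>0$ lie in a single frame.*

*Proof.* Write $\mathbf u=\mathbf u^\star(x)$ and call $t$ *active* if $u_t>0$. For $j\in\mathbb N$, let

$$I_j=[L+2jH,\ L+2(j+1)H),\qquad \sigma_j=\max_{t\ge L+2jH}u_t .$$

The maximum exists because $u_t\to0$. For $t\ge L$, all inputs appearing in (5) are non-negative, so $u_t\le\beta\sigma_j$ for every $t$ to the right of $I_j$. If $\sigma_j>0$, it is therefore attained at some $r_j\in I_j$.

Suppose $\sigma_j>0$ and let $t\in I_{j+1}\cup I_{j+2}\cup I_{j+3}$. Then $0<t-r_j<L$. If $t$ is not compatible with $r_j$, (5) gives

$$u_t\le(\beta\sigma_j-\varepsilon\sigma_j)_+=0.$$

So every active time in these three intervals is compatible with $r_j$.

Whenever $\sigma_{j+3}>0$, the times $r_j,r_{j+1},r_{j+2}$ are thus pairwise compatible. They are distinct modulo $\Pi$ because $\Pi\ge6H$. By Lemma 2, their frame contains every active time of $I_{j+3}$. In particular it contains $r_{j+3}$, so it is also the frame of $r_{j+1},r_{j+2},r_{j+3}$. By induction, one frame contains all active times $t\ge L+6H$. ∎

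### C. Dynamics on a frame

For inputs supported on a frame, (5) at the times of that frame becomes

$$w(s)=\Big(-\sum_{s'\ne s}M(s,s')w(s')\Big)_+ .\tag{12}$$

We call the quantity in parentheses the *drive* of $s$, and we call (12) the *full equations*. The *reduced equations* are obtained by replacing the equation at each probe $s$ by $w(s)=0$.

The contraction argument of Lemma 1 applies to both systems. Once a profile is prescribed outside a set of layers, each system has exactly one bounded solution on that set. We refer to this fact as *uniqueness*.

The *nominal continuation* of given values on layer $k_0$ is defined on the layers $k>k_0$ by (9) and

$$p_k=(a_k)_+,\qquad q_k=(a_k)_-,$$

with guards and probes equal to zero. It satisfies $a_{k+1}=\lambda\Phi_k(a_k)$ for $k>k_0$, and it decays geometrically for small $\varepsilon$.

**Lemma 4.** *Let $m_k$ be the maximum of a profile $w$ on layer $k$. For small $\varepsilon$, the following hold.*

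1. *If $w$ solves the full or reduced equations on the layers $k>k_0$, then $m_{k+1}\le\beta m_k$ for $k\ge k_0$, and the guards of the layers $k>k_0$ vanish.*
2. *If the guard of layer $k_0$ vanishes, the nominal continuation solves the reduced equations on the layers $k>k_0$.*
3. *If $w$ solves the full or reduced equations on the layers $k<k_0$, then it vanishes on the layers $k\le k_0-2$.*

*Proof.* 1) Put $\bar m_k=\sup_{j\ge k}m_j$. The equations give $\bar m_{k+1}\le\beta\bar m_k$ for $k\ge k_0$. Hence $\bar m_k=m_k$, and the first claim follows. For $k>k_0$, the drive of the guard of layer $k$ is at most $-\varepsilon m_{k-1}+\beta m_{k+1}\le0$.

2) Along the nominal continuation, all squares in (10) with $k>k_0$ vanish. Hence $Mw$ equals $\omega_{k,i}q_{k,i}$ at the rail carrying $p_{k,i}$, and $\omega_{k,i}p_{k,i}$ at the rail carrying $q_{k,i}$. Since $p_{k,i}q_{k,i}=0$, we have $Mw\ge0$ and $w\cdot Mw=0$ at every rail, which is (12). The drive of the guard of layer $k$ is again at most $-\varepsilon m_{k-1}+\beta m_{k+1}\le0$.

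3) As in item 1, $m_{k-1}\le\beta m_k$ for $k\le k_0$. Let $\gamma_k$ be the value of the guard of layer $k$. If $\gamma_k=m_k$ for some $k\le k_0$, every node of layer $k-1$ has drive at most $(\beta-\varepsilon)m_k\le0$. That layer and all earlier ones then vanish.

It remains to treat the case $\gamma_{k_0}<m_{k_0}$. Since $m_{k_0-2}=O(\varepsilon^4)m_{k_0}$, the guard of layer $k_0-1$ has drive at least

$$-\varepsilon\gamma_{k_0}+\varepsilon^2m_{k_0}-O(\varepsilon^5)m_{k_0}.$$

Every other node of that layer has drive at most $-\varepsilon\gamma_{k_0}+O(\varepsilon^3)m_{k_0}$. Thus $\gamma_{k_0-1}=m_{k_0-1}$, and the previous case applies with $k=k_0-1$. ∎

Item 3 is the purpose of the guards. Since $T$ is symmetric, the reversed frames $\theta-\mathcal S$ cannot be forbidden, but inputs supported on them die out.

For $y\in\mathbb R^d$, let $\bar w$ vanish on the negative layers, have $p_0=y_+$, $q_0=y_-$ and no other non-zero value on layer 0, and be the nominal continuation afterwards. Extend profiles by zero to $\mathbb Z\setminus\mathcal S$. The sequence

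$$\bar u_t=\bar w(t+4H),\qquad t\ge-n,$$

defines an initial state $\mathcal E(y)$ for $t<0$, and an input $\bar{\mathbf u}(y)$ for $t\ge0$. We call this input the *code* of $y$. The state $\mathcal E(y)$ contains layers 0 to 3 and is linear in $(y_+,y_-)$.

**Lemma 5.** *Let $w$ equal $\bar w$ on the layers $k\le3$ and solve the full equations on the layers $k\ge4$. Then $u_t^\star(\mathcal E(y))=w(t+4H)$ for all $t\in\mathbb N$.*

*Proof.* By Lemma 1, it suffices to show that $-\sum_{j\ne0}T_jw(s+j)\le0$ for every integer $s\ge4H$ outside $\mathcal S$. By Lemma 4 and the definition of $\bar w$, we have $m_0\ge m_1\ge\cdots$.

Let $kH\le s<(k+1)H$. Negative coefficients link $s$ only to layers of index at least $k-2$, so they contribute at most $\beta m_{k-2}$. Choose a node of maximal value in each of the layers $k-4$, $k-3$ and $k-2$. By Lemma 2, one of these nodes is not compatible with $s$. Its distance from $s$ is less than $L$, so it contributes at most $-\varepsilon m_{k-2}$. The sum is therefore non-positive. ∎

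*Proof of Theorem 1.* Use no probes, so that the full and reduced equations coincide. Put $\rho=\lambda^\nu$. On layer $k\nu$, the profile $\bar w$ satisfies

$$p_{k\nu}-q_{k\nu}=\rho^kF^k(y).$$

Let $C$ take the differences of the state coordinates in which $\mathcal E(y)$ stores $p_0$ and $q_0$.

By Lemmas 4 and 5 and uniqueness, $\mathbf u^\star(\mathcal E(y))=\bar{\mathbf u}(y)$, which proves item 1. A code has finite support exactly when $F^k(y)=0$ for some $k$. Otherwise it has infinitely many switches, since it vanishes at all odd times.

For item 2, let $\theta\pm\mathcal S$ be the frame of Lemma 3, with $3L\le\theta<3L+\Pi$. Put $t_0=\theta+\Pi+4H$.

If the frame is $\theta-\mathcal S$, then $w(s)=u^\star_{\theta-s}$ solves (12) on the layers $k<0$. By Lemma 4, $u_t^\star=0$ for $t\ge\theta+H$, and we take $y=0$.

If the frame is $\theta+\mathcal S$, then $w(s)=u^\star_{\theta+s}$ solves (12) on the layers $k\ge0$. By Lemma 4 and uniqueness, it is the nominal continuation of its layer 0. From time $t_0$ on, the optimal input is therefore the code of $y=p_\nu-q_\nu$, and (8) holds. ∎

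**Remark 1.** Take $F(a,h)=(h-2|a|,h)$, which is the tent map when $h=1$. The rails record the sign of $a$. The optimal inputs of the resulting problem thus display at least $2^k$ on/off patterns during the first $k\Pi$ steps.

## IV. Detecting an event through the optimal cost

The cost of a code does not depend on the long-term behavior of $F$. Indeed, $\bar w$ is supported on rails, and only layer 0 contributes to $\mathcal H(\bar w)$. Let $\bar w_{\le3}$ be the restriction of $\bar w$ to the layers $k\le3$, extended by zero. Then (7) gives

$$\bar V(y):=J(\mathcal E(y),\bar{\mathbf u}(y))=J(\mathcal E(y),0)+(n+1)\Big(\sum_i\omega_{0,i}y_i^2-\mathcal H(\bar w_{\le3})\Big).\tag{13}$$

This is an explicit quadratic form in $(y_+,y_-)$. We now use probes to make the optimal cost sensitive to the distant future.

Let $G:\mathbb R^d\to\mathbb R^d$ and $c:\mathbb R^d\to\mathbb R$ be conewise linear, and put

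$$F(y)=\big(G(y)-|c(y)|\mathbf 1\big)_+ .\tag{14}$$

We say that $y$ *raises an alarm* if $|c(F^k(y))|>|G(F^k(y))|_1$ for some $k\in\mathbb N$.

Choose the layer maps so that layer $\nu-2$ carries $(G(y),c(y))$, and layer $\nu-1$ carries two copies $b,b'$ of $G(y)-|c(y)|\mathbf 1$. Take $\Phi_{\nu-1}(b,b')=(b+|b'|)/2$. Put one probe in each layer $k\equiv\nu-1\pmod\nu$. Couple it by $-\lambda$ to the two rails of $c$ in the preceding layer, and by $\lambda$ to all other rails of that layer.

When the guards vanish, the drive of this probe is

$$\lambda\Big(p_{k-1,d+1}+q_{k-1,d+1}-\sum_{i=1}^d(p_{k-1,i}+q_{k-1,i})\Big).\tag{15}$$

**Proposition 1.** *For the resulting LQR problem, the following hold.*

1. *If $y$ raises no alarm, then $\mathbf u^\star(\mathcal E(y))=\bar{\mathbf u}(y)$ and $V^\star(\mathcal E(y))=\bar V(y)$.*
2. *If $y$ raises an alarm, then $\mathbf u^\star(\mathcal E(y))$ has finite support and $V^\star(\mathcal E(y))<\bar V(y)$.*
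3. *If $F^\kappa\equiv0$ for some $\kappa$, there is $t_1$ such that $u_t^\star(x)=0$ for all $x\in\mathbb R^n$ and all $t\ge t_1$.*

*Proof.* We first prove a claim: *if $w$ solves the full equations from layer $k-1$ on, and the probe of layer $k$ is positive, then $w$ vanishes from layer $k+1$ on.*

The guards vanish by Lemma 4, so (15) is positive. By (9), $a_k$ then consists of two equal vectors with negative entries. The nominal continuation of layer $k-1$ therefore vanishes from layer $k+1$ on. Modify this continuation by giving the probe of layer $k$ the value (15). Among the other nodes of the layers from $k$ on, this affects only the guard of layer $k+1$, whose drive decreases. All later probes have zero drive. The modified profile thus solves the full equations from layer $k$ on, and it equals $w$ by uniqueness. The claim is proved.

1) By Lemma 4, $\bar w$ solves the reduced equations on the positive layers. By (15), it solves the full equations there exactly when $y$ raises no alarm. Lemma 5 then gives the result.

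2) The code now violates (5) at a probe. It is not optimal, so $V^\star(\mathcal E(y))<\bar V(y)$. Let $w$ be the profile of Lemma 5. If all its probes vanished, it would solve the reduced equations and hence equal $\bar w$, which is impossible. Some probe is therefore positive, and the claim applies.

3) Take the frame of Lemma 3, with $3L\le\theta<3L+\Pi$. On a reversed frame, Lemma 4 gives $u_t^\star=0$ for $t\ge\theta+H$. Otherwise $w(s)=u^\star_{\theta+s}$ solves the full equations on the layers $k\ge0$, where its guards vanish.

Put $k_1=(\kappa+1)\nu+3$. If a probe in one of the layers $1,\dots,k_1$ is positive, the claim shows that $w$ vanishes after layer $k_1$.

Suppose that these probes all vanish. Then $w$ solves the reduced equations on the layers $1,\dots,k_1-1$. We build another solution with the same values on layers 0 and $k_1$.

Let $w'$ be the nominal continuation of layer 0 of $w$. Since $F^\kappa\equiv0$, it vanishes from layer $k_1-3$ on. Let $w''$ agree with $w$ on layer $k_1$ and solve the reduced equations on all earlier layers. By Lemma 4, it vanishes up to layer $k_1-2$.

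Both profiles vanish on the layers $k_1-3$ and $k_1-2$, and only adjacent layers interact. Joining $w'$ to $w''$ there gives a solution of the reduced equations, which equals $w$ by uniqueness. Thus $m_{k_1-2}=0$, and all later layers vanish by Lemma 4.

In every case, the time after which the input vanishes is bounded independently of $x$. ∎

## V. Applications

A configuration of a deterministic one-tape Turing machine consists of a state, a head position and an arbitrary two-sided infinite tape. The machine is *immortal* if it runs forever from some configuration, and *mortal* otherwise. Hooper [13] proved that no algorithm decides whether a given machine is immortal.

The next lemma is proved in the appendix.

**Lemma 6.** *From a Turing machine one can compute an integer $D$ and continuous maps $f:\mathbb R^7\to[0,D]^7$ and $v:\mathbb R^7\to[0,3/4]$ with the following properties.*

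1. *They are given by expressions in rational affine operations, max and min, whose form does not depend on the machine.*
2. *The machine is immortal if and only if some $z\in[0,D]^7$ satisfies $v(f^k(z))=0$ for all $k$.*
3. *From a configuration with finitely many non-blank symbols one can compute a rational $z$ such that $(v(f^k(z)))_k$ is identically zero if the machine does not halt, and has first non-zero term $3/4$ if it halts.*

Multiply every constant term in these expressions by $h_+$, where $h$ is a new variable. This gives conewise linear maps $\hat f$ and $\hat v$, equal to $hf(z/h)$ and $hv(z/h)$ for $h>0$. They vanish for $h\le0$, by continuity and the boundedness of $f$ and $v$.

For $y=(z,r,h)\in\mathbb R^9$, define

$$\begin{aligned}G(y)&=\Big(\hat f(z,h),\ \min\big\{h_+,(2r-h_+-\hat v(z,h))_+\big\},\ \min\{h_+,2r_+\}\Big),\\ c(y)&=4(7D+3)\big(\min\{r,h-2r\}\big)_+ ,\end{aligned}$$

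and let $F$ be given by (14). Four facts follow directly from these formulas.

- **(F1)** If $h\le0$, then $F(y)=0$. If $h>0$ and $r\le h/2$, then $F^3(y)=0$: first $r$ becomes zero, then $h$, and then $z$.
- **(F2)** If $h=1$ and $r\ge1/2$, then $c(y)=0$ and $F(y)=(f(z),r',1)$ with $r'\in[0,1]$. If also $r\le1$, then $1-r'=\min\{1,\,2(1-r)+v(z)\}$.
- **(F3)** A point with $r=0$ raises no alarm, since $r$ and $c$ remain zero.
- **(F4)** A point with $h=1$ and $r=1/4$ raises an alarm, since $c(y)=7D+3>|G(y)|_1$.

We apply the construction of Section IV to $(G,c)$. By item 1 of Lemma 6, the integer $n_0=L+1$ does not depend on the machine.

### A. Properties of all optimal solutions

**Theorem 2.** *Fix $n\ge n_0$ and a rational $\delta\in(0,1/2]$, and consider the delay line of order $n$. From a Turing machine one can compute a rational weight $Q$ with $\|Q-\mathbf I\|\le\delta$ such that the following hold.*

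1. *If the machine is mortal, then (P1)–(P4) all hold.*
2. *If it is immortal, then some optimal input has infinitely many switches, and neither $V^\star$ nor $g^\star$ is semialgebraic. Hence (P1)–(P4) all fail.*

*In particular, each of (P1)–(P4) is undecidable for this plant and these weights.*

*Proof.* Suppose that the machine is mortal. By Lemma 6 and compactness, there are $k_0$ and $\eta>0$ such that

$$\max_{k\le k_0}v(f^k(z))\ge\eta\qquad\text{for all } z\in[0,D]^7.$$

Consider an orbit of $F$ starting with $h>0$, normalized to $h=1$. As long as $r>1/2$, (F2) applies. After one step, $z$ is in the box and $r\le1$. After at most $k_0+1$ further steps, $1-r\ge\eta$, and from then on $1-r$ at least doubles until $r\le1/2$. This takes a bounded number of steps. By (F1), $F^\kappa\equiv0$ for some $\kappa$.

By Proposition 1, all optimal inputs vanish from some time $t_1$ on, which gives (P1) and (P2). Put $N=t_1+n$. The terms of $J$ with $t\ge N$ vanish at $\mathbf u^\star(x)$, together with their gradients. The first $N$ optimal inputs therefore satisfy the optimality conditions of the convex problem with horizon $N$, and $V_N=V^\star$. The minimizer of that strictly convex program is continuous in $x$, and linear on the polyhedral cone associated with each active set [6]. This proves (P3) and (P4).

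Suppose now that the machine is immortal. Let $z$ be as in item 2 of Lemma 6, and put $y(r)=(z,r,1)$ for $r\in[0,1]$. By (F2), the orbit of $y(1)$ never reaches zero and raises no alarm. Its code is optimal by Proposition 1, and it has infinitely many switches.

Let $j\ge2$. Starting from $r=1-2^{-j}$, the coordinate $r$ decreases to $1/2$ and then to 0, so no alarm is raised. Starting from $r=1-3\cdot2^{-j}$, it reaches $1/4$ with $h=1$, and an alarm is raised. By Proposition 1, the set

$$\big\{r\in[0,1]:\ V^\star(\mathcal E(y(r)))=\bar V(y(r))\big\}$$

has infinitely many connected components. Since $\mathcal E(y(r))$ is affine in $r$ and $\bar V(y(r))$ is quadratic, $V^\star$ is not semialgebraic.

By (6), $V^\star(x)$ is a polynomial in $x$ and the first $L$ optimal inputs. It would therefore be semialgebraic if $g^\star$ were. Conewise linear maps and the functions $V_N$ are semialgebraic, so (P3) and (P4) fail. Hooper's theorem completes the proof. ∎

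The same argument shows that, in the immortal case, $V^\star$ and $g^\star$ are not definable in any o-minimal expansion of the real field. Allowing exponentials and logarithms in a finite piecewise formula therefore does not help.

When an explicit solution does exist, its size cannot be predicted.

**Corollary 1.** *In the setting of Theorem 2, no computable function of $Q$ bounds the number of distinct linear pieces of $g^\star$ whenever (P3) holds. No computable function of $Q$ bounds the least $N$ with $V_N=V^\star$ whenever (P4) holds.*

*Proof.* Consider the weights constructed in Theorem 2. A conewise linear function with at most $m$ linear pieces is given by one of finitely many max–min expressions in $m$ linear forms [18]. By Lemma 1, such a function $g$ equals $g^\star$ if and only if, for every $x$, we have $0\le g(x)\le|x|_\infty$ and the input generated by $g$ satisfies (5) at $t=0$.

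The existence of suitable linear forms is a first-order statement over the real field, so it is decidable [19]. A computable bound on $m$ would thus decide (P3), contradicting Theorem 2.

If $V_N=V^\star$, the first $N$ optimal inputs solve the problem with horizon $N$, so $g^\star$ has at most $2^N$ linear pieces. This gives the second statement. ∎

### B. A single LQR problem

**Theorem 3.** *For every $n\ge n_0$ and every rational $\delta\in(0,1/2]$, there is a fixed rational $Q$ with $\|Q-\mathbf I\|\le\delta$ such that, for the delay line of order $n$, each of the following is undecidable given $x\in\mathbb Q^n$ and $\vartheta\in\mathbb Q$:*

1. *whether $\mathbf u^\star(x)$ has finitely many switches;*
2. *whether $V^\star(x)<\vartheta$;*
3. *whether $g^\star(x)=\vartheta$.*

*Proof.* Apply the construction to a universal Turing machine. Given an input word, take $z$ from item 3 of Lemma 6. Put $y=(z,1,1)$, $x=\mathcal E(y)$ and $\vartheta=\bar V(y)$. These are rational and computable, by (13).

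If the machine does not halt, $r$ and $h$ remain equal to 1 and no alarm is raised. By Proposition 1, $\mathbf u^\star(x)=\bar{\mathbf u}(y)$ has infinitely many switches and $V^\star(x)=\vartheta$.

If the machine halts, (F2) sends $r$ from 1 to $1/4$, and an alarm is raised. Then $\mathbf u^\star(x)$ has finitely many switches and $V^\star(x)<\vartheta$. This proves items 1 and 2.

The code satisfies (5) wherever it is positive, so (6) applies to both $\bar{\mathbf u}(y)$ and $\mathbf u^\star(x)$. If their first $L$ entries agree, their costs agree. Hence these entries agree if and only if the machine does not halt. This can be checked by $L$ tests of the form in item 3, at the rational states generated by the code. ∎

**Remark 2.** If the constraint is relaxed to $u_t\ge-\eta$ with $\eta>0$, it is inactive after finitely many steps, and the optimal input from each state is obtained from a finite quadratic program [4], [5]. Theorem 3 shows that exact solution methods of this kind have no general extension to $\eta=0$.

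## VI. Conclusion

One non-negative input, a delay line and a state weight close to the identity are enough to generate any continuous CLS through optimal solutions, up to sampling and rescaling. For delay lines of large fixed order, finite switching, conewise linearity of the optimal feedback and exactness of a finite horizon are therefore undecidable. Computable tests for these properties must be conservative, or must be restricted to subclasses of problems.

We have not tried to minimize $n_0$. Decidability for low-order plants, for invertible state matrices and in continuous time is not settled here.

## Appendix: Proof of Lemma 6

We may assume that each step of the machine writes a symbol and moves the head. Let the symbols be $0,\dots,a-1$, with 0 the blank, and let the states be $0,\dots,a'-1$. State $q$ and scanned symbol $s$ are stored as the integer $i=aq+s$. Put $b=aa'+3$.

A sequence of digits $d_1,d_2,\ldots\in\{0,\dots,b-1\}$ is stored as $\sum_j2d_j(2b)^{-j}\in[0,1]$. We use two operations on a register $\xi$.

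- To *push* $s$, replace $\xi$ by $(2s+\xi)/(2b)$.
- To *pop* into $s$, replace $\xi$ by $2b\xi$ and set $s=0$. While $\xi\ge2$, subtract 2 from $\xi$ and add 1 to $s$. Leave the loop if $\xi\le1$.

Popping undoes pushing for every $\xi\in[0,1]$.

Registers $\xi$ and $\zeta$ hold the tape to the left and right of the head. A rational constant $\alpha$ stores the transition table, with three digits for each $i=0,\dots,aa'-1$, followed by zeros. These digits are the action (0 for halt, 1 for left, 2 for right), the symbol written, and $a$ times the new state.

Consider the following program with real registers $\xi,\zeta,\tau,i,e,s$.

1. Require $\xi\le1$ and $\zeta\le1$. Set $\tau=\alpha$.
2. While $i\ge1$, subtract 1 from $i$ and pop $\tau$ into $s$ three times. Leave the loop if $i=0$.
3. Pop $\tau$ into $e$, then into $s$, then into $i$.
4. If $e=0$, go to a location STOP with no instruction. If $e=1$, push $s$ on $\zeta$ and pop $\xi$ into $s$. If $e=2$, do the same with $\xi$ and $\zeta$ exchanged.
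5. Require $s\le a-1$. Replace $i$ by $i+s$ and go to line 1.

Expand the pops into elementary instructions and number the program locations by integers. The six registers and the location form a vector $z\in\mathbb R^7$. Let $D$ be $2b$ plus the number of locations.

Each elementary instruction is a rational affine map $f_j$ on a compact polytope $X_j$. This polytope is defined by the location, the test of the instruction, and the conditions $z,f_j(z)\in[0,D]^7$. The $X_j$ are pairwise disjoint. Their number and their numbers of defining inequalities do not depend on the machine. A run ends when it leaves $\bigcup_jX_j$.

Started at line 1 from an encoded configuration, the program simulates the machine, and it ends only by reaching STOP. A configuration with finitely many non-blank symbols has a rational encoding.

Conversely, consider any infinite run. Each inner loop decreases a non-negative register by at least 1 per pass, so line 1 is visited infinitely often. At such a visit, $i$ is an integer, since otherwise line 2 would block. Also $i<aa'$, since otherwise the run would reach STOP. Take the contents of $\xi$ and $\zeta$ at the first visit. The digits later popped from these contents are valid symbols by line 5. Completing them arbitrarily gives a tape on which the machine never halts. Thus an infinite run exists exactly when the machine is immortal.

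Let $v_j(z)$ be the sum of the violations of the inequalities defining $X_j$, and put

$$v=\min\{3/4,\ \min_jv_j\}.$$

Then $v$ vanishes exactly on $\bigcup_jX_j$. At STOP, every location condition is violated by at least 1, so $v=3/4$.

Finally, let $f$ be the componentwise maximum $\max_j(f_j-\Gamma v_j\mathbf 1)$, clipped to $[0,D]^7$. For $k\ne j$, the function $v_k$ has a positive lower bound on $X_j$, computable by linear programming. We can therefore compute a rational $\Gamma$ for which $f=f_j$ on every $X_j$. The three properties follow. ∎
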